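# Near-Minimax Generalization for Sparse Consider–Then–Choose Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The GLANCE model of Yang, Kuang and Li (2026) describes a choice among $M$ options by a mixture of $H$ classes, each combining an $\alpha$-entmax gate with a logit choice. Its generalization theorem states a dimension-free log-loss gap of order $M/\sqrt N$ from $N$ events. We show that this gap can be infinite, and replace the theorem by a bound that is optimal up to logarithms. For i.i.d. events, observed embeddings, norm-bounded parameters and $1\le\alpha\le1+a\le2$, adding one uniform class gives the rate

$$
(\Gamma^2/N)^{1/(1+2a)}+(\Gamma+B+1)\sqrt{\min\{H,M\}/N},
$$

where $\Gamma$ is an explicit gate sensitivity and $B$ bounds the utilities. The bound is uniform over all mixtures and allows misspecification. A matching lower bound holds for every estimator, with ReLU scores, $M\ge4$, unrestricted dimension and norm bounds above explicit thresholds. The optimal exponent of $N$ is thus $1/2$ up to $\alpha=3/2$ and $1/(2\alpha-1)$ beyond it. For $\alpha\le3/2$ and fixed norm bounds, we also reduce the original Rademacher bound from order $M/\sqrt N$ to order $\sqrt{M/N}$, up to logarithms.

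## 1 INTRODUCTION

A consider–then–choose model discards most options before comparing the rest. Yang, Kuang and Li (2026) implement this idea in GLANCE, a latent class model with sparse gates, and fit it by maximum likelihood. Their Theorem 2 bounds the Rademacher complexity of the predicted probabilities and concludes that the log-loss generalizes at rate $N^{-1/2}$, for any number of classes.

The difficulty is that a sparse gate produces exact zeros, and the log-loss is unbounded near zero. We resolve it with two observations. First, mixing preserves inverse-square entropy bounds for the *square roots* of probabilities, up to logarithms. Second, adding a small uniform class lowers the loss most on unlikely events, and this gain can pay for the fluctuations that those events cause.

We make three contributions. *(i)* We prove a uniform log-loss bound for smoothed, norm-bounded GLANCE mixtures under an arbitrary event distribution. *(ii)* We sharpen the Rademacher bound, and remove the factor that makes both original bounds diverge as the gate approaches softmax. *(iii)* For ReLU scores and sufficiently large norm bounds, we prove a dimension-free lower bound that matches our main rate in all its parameters, up to powers of $\log(MN)$. In particular, no estimator attains $N^{-1/2}$ when $\alpha>3/2$.

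## 2 RELATED WORK

**Mixtures and Choice Models.** Rakhlin, Panchenko and Mukherjee (2005) give likelihood bounds for mixtures whose components are bounded above and away from zero. Chong, Nguyen and Nguyen (2024) avoid the lower bound by changing the loss to a lifted divergence. Compton et al. (2026) obtain optimal Kullback–Leibler rates without ratio assumptions, for finite dictionaries. Wang, Gao and Li study statistical guarantees for a neural mixed logit model. Li, Zhang and Bing (2026) analyze mixtures of logistic regressions through entropy bounds that are exponential in the dimension.

**Learning under Log-Loss.** Bilodeau, Foster and Roy (2023) characterize well-specified conditional density estimation by empirical Hellinger entropy, using a smoothed aggregation estimator. Wu et al. (2022) show that the binary class $|\langle w,x\rangle|$ has cumulative regret $\tilde\Theta(N^{2/3})$. This is the one-class precursor of our exponent $1/3$ at $\alpha=2$. Jia, Polyanskiy and Rakhlin (2025) combine square-root entropy with offset chaining. For entropy $\epsilon^{-p}$ with $p\ge2$, their regret per round is $\tilde O(N^{-1/p})$. A single gate with $a>1/2$ corresponds to $p=4a$, which gives a slower rate than our $N^{-1/(1+2a)}$.

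**Our Position.** We control the entropy of mixtures of infinitely many possible classes, and derive a joint rate in sparsity, heterogeneity and the number of options. The mixing lemma combines Maurey's sampling argument (Pisier, 1981), multiscale bounds for convex hulls (Carl, Kyrezi and Pajor, 1999), multilevel Monte Carlo (Giles, 2008) and the standard median trick. We also use the linear covers of Zhang (2002) and the offset method of Liang, Rakhlin and Sridharan (2015).

## 3 BACKGROUND

### 3.1 The GLANCE Model

An event is a pair $Z=(X,Y)$. The embedding matrix $X\in\mathcal X\subset\mathbb R^{M\times d}$ has rows $x_m$, and $Y\in[M]$ is the chosen option. Embeddings may vary across events and are treated as observed inputs.

Write $\exp_b(t)=(1+bt)_+^{1/b}$ for $0<b\le1$, and $\exp_0=\exp$. A class has parameters $\theta=(W,\beta,\alpha)\in\Theta$, where $W=W_qW_k^\top$. Its scores, gates, utilities and choice probabilities are

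$$
z_m=\sum_j\sigma(x_m^\top Wx_j),\quad g_m=\exp_{\alpha-1}(z_m-\tau),\quad U_m=\beta^\top x_m,\quad f_m=\frac{g_me^{U_m}}{\sum_jg_je^{U_j}}.
$$

Here $\sigma$ is 1-Lipschitz and $\tau$ is determined by $\sum_mg_m=1$. Thus $g$ is the $\alpha$-entmax of $z$ (Peters, Niculae and Martins, 2019).

Let $\mathcal P_H$ contain the mixtures $P(m\mid X)=\sum_h\pi^hf_m(X;\theta^h)$ of at most $H$ classes. We allow $H=\infty$, meaning all finite mixtures. For i.i.d. events $Z_1,\dots,Z_N\sim\mathcal D$, set

$$
\mathcal L(P)=-\mathbb E_{\mathcal D}\log P(Y\mid X),\qquad \hat{\mathcal L}(P)=-\frac1N\sum_i\log P(Y_i\mid X_i).
$$

### 3.2 The Existing Guarantee

Yang, Kuang and Li assume that $\|X\|_F$ is bounded, $\|W\|_F\le C_W$, $\|\beta\|_2\le C_U$ and $\alpha\in[1+\delta,2]$. They state the bound

$$
\tilde O\big(Me^{C_U}C_W/(\delta\sqrt N)\big) \tag{1}
$$

for both the Rademacher complexity and the gap $\mathcal L-\hat{\mathcal L}$. The second claim uses a positive lower bound on the probabilities, which these assumptions do not provide.

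For a counterexample, take $M=2$, $X=(1,0)^\top$, ReLU activation, $\alpha=2$, $\beta=0$ and $W=w\in[0,1]$. Then $P(2\mid X)=(1-w)/2$. Generate the data with $w=1-2/N^2$. With probability at least $1-1/N$, option 2 is never observed. The maximum likelihood estimate is then $w=1$, with zero training loss and infinite population loss.

## 4 THE SMOOTHED MODEL

For $0<\gamma\le1/2$, define

$$
P^\gamma=(1-\gamma)P+\gamma/M.
$$

This is again a GLANCE model, since the class with $W=0$ and $\beta=0$ chooses uniformly. Training is unchanged: we fit $P$ and then predict with $P^\gamma$. The relevant gap is therefore $\mathcal L(P^\gamma)-\hat{\mathcal L}(P)$.

## 5 THEORETICAL ANALYSIS

We address two questions.

1. *Generalization:* How large can the gap be, uniformly over $\mathcal P_H$?
2. *Optimality:* Can another estimator achieve a better rate?

Throughout, $M,N\ge2$, $\Lambda=\log(MN)$ and $K=\min\{H,M\}$. The letters $c,C$ denote positive universal constants.

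### 5.1 Generalization Error

**Assumptions.** For all $X\in\mathcal X$, $\theta\in\Theta$ and $m\in[M]$:

- (i) $\|W\|_F\le C_W$ and $C_W\|x_m\|_2\sum_j\|x_j\|_2\le L$.
- (ii) $\|\beta\|_2\le C_U$ and $C_U\|x_m\|_2\le B$.
- (iii) $\max_jU_j-\min_jU_j\le\Delta$, where $\Delta\le2B$. This is automatic for $\Delta=2B$.
- (iv) $1\le\alpha\le1+a$, where $a\in[0,1]$.

Our main rate is

$$
\rho=\Big(\frac{\Gamma^2}N\Big)^{\frac1{1+2a}}+(\Gamma+B+1)\sqrt{\frac KN},\qquad \Gamma=L(Me^\Delta)^a. \tag{2}
$$

The original assumptions are a special case. If $\|X\|_F\le C_X$, we take $L=\sqrt M\,C_WC_X^2$ and $B=C_UC_X$. We call this the *Frobenius case*. It admits a second rate, with $a_*=\max\{a,1/2\}$:

$$
\rho_F=\Big(\frac{M\Gamma_F^2}N\Big)^{\frac1{1+2a_*}}+(B+1)\sqrt{\frac MN},\qquad \Gamma_F=M^{a_*}e^\Delta C_WC_X^2.
$$

**Theorem 1 (Generalization Bound).** *Assume (i)–(iv) and let $\gamma=\min\{\rho,1/2\}$. In the Frobenius case one may instead take $\gamma=\min\{\rho_F,1/2\}$. For every distribution $\mathcal D$ on $\mathcal X\times[M]$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

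$$
\sup_{P\in\mathcal P_H}\big[\mathcal L(P^\gamma)-\hat{\mathcal L}(P)\big]\le C\Lambda^7\Big(\gamma+\frac{\log(1/\eta)}{\sqrt N}\Big).
$$

*If $\hat P$ minimizes $\hat{\mathcal L}$ over $\mathcal P_H$ to within $1/N$, then*

$$
\mathbb E\,\mathcal L(\hat P^\gamma)\le\inf_{P\in\mathcal P_H}\mathcal L(P)+C\Lambda^7\gamma.
$$

Neither $d$ nor $\delta$ appears. In (2), the only exponential factor is $e^{a\Delta}$, which disappears in the softmax limit. The proof is in Appendix A.2.

We next improve the complexity half of (1). For independent uniform signs $\xi_{im}$, let

$$
\mathfrak R_N=\mathbb E_\xi\sup_{P\in\mathcal P_\infty}\frac1N\sum_{i,m}\xi_{im}P(m\mid X_i).
$$

**Theorem 2 (Rademacher Complexity).** *Under (i)–(iv), $\mathfrak R_N\le C\Lambda^{3/2}(\Gamma+B+1)/\sqrt N$. In the Frobenius case, $\Gamma$ may be replaced by $\Gamma_F$.*

For fixed $C_X,C_W,C_U$, this replaces $M/\delta$ in (1) by $M^{\max\{a,1/2\}}$. The proof is in Appendix A.3.

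### 5.2 Minimax Error

**Theorem 3 (Lower Bound).** *Let $\sigma$ be ReLU, $M\ge4$, $a\in[0,1]$, $\Delta\ge1$, $B\ge4\Delta$ and $L\ge20\log(8Me^\Delta)$. For every $H$ and $N$, there are a dimension $d$ and finite sets $\mathcal X,\Theta$ satisfying (i)–(iv), with $\alpha=1+a$ in every class, such that the following holds. If $X$ is uniform on $\mathcal X$ and $Y\sim P(\cdot\mid X)$, then every estimator $\hat Q$ of the conditional distribution satisfies*

$$
\sup_{P\in\mathcal P_H}\mathbb E\big[\mathcal L(\hat Q)-\mathcal L(P)\big]\ge c\min\{1,\rho\}.
$$

*In the Frobenius case, if also $C_WC_X^2\ge20\log(8Me^\Delta)$, the same holds with $\Gamma$ in (2) replaced by $\sqrt M\,C_WC_X^2e^{a\Delta}$.*

Under (i)–(iv) and these thresholds, smoothed maximum likelihood is therefore minimax optimal within a factor $C\Lambda^7$, jointly in $N,M,H,L,B,\Delta$ and $a$. The lower bound uses correctly specified models, so misspecification costs at most the same factor. The proof is in Appendix A.4.

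The theorem also shows what survives of (1). In the Frobenius case with $\alpha\le3/2$, $H\ge M$ and fixed $C_X,C_U$, the order $MC_W/\sqrt N$ is attained after smoothing, and is optimal above the stated thresholds. For $\alpha>3/2$, no estimator attains it.

**Corollary (Mixed Logit).** *Consider mixtures of at most $H$ multinomial logit models with $\|\beta\|_2\le B$ and $\|x_m\|_2\le1$. If $M\ge4$ and $B\ge20\log(8eM)$, their minimax excess log-loss, in the worst case over the dimension, is $\min\{1,B\sqrt{K/N}\}$ up to constants and powers of $\Lambda$.*

**Summary.** Sparsity leaves the exponent of $N$ unchanged up to $\alpha=3/2$, and lowers it continuously to $1/3$ at $\alpha=2$. Heterogeneity multiplies the $N^{-1/2}$ term by $\sqrt H$ until $H$ reaches $M$. Further classes do not change the rate.

## 6 CONCLUSION

Exact zeros prevent a uniform log-loss bound for unsmoothed GLANCE. One uniform class removes this obstruction. With it, maximum likelihood attains the dimension-free minimax rate (2), up to logarithms, throughout the range of Theorem 3.

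## References

Bilodeau, B., Foster, D. J., and Roy, D. M. (2023). Minimax rates for conditional density estimation via empirical entropy. *Annals of Statistics*.

Carl, B., Kyrezi, I., and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*.

Chong, M. C., Nguyen, H. D., and Nguyen, T. (2024). Risk bounds for mixture density estimation on compact domains via the h-lifted Kullback–Leibler divergence. *Transactions on Machine Learning Research*.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.

Jia, Z., Polyanskiy, Y., and Rakhlin, A. (2025). On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823.

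Li, M., Zhang, P., and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Peters, B., Niculae, V., and Martins, A. F. T. (2019). Sparse sequence-to-sequence models. *ACL*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Rakhlin, A., Panchenko, D., and Mukherjee, S. (2005). Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, Z., Gao, R., and Li, S. Neural-network mixed logit choice model: Statistical and optimality guarantees. Working paper.

Wu, C., Heidari, M., Grama, A., and Szpankowski, W. (2022). Precise regret bounds for log-loss via a truncated Bayesian algorithm. arXiv:2205.03728.

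Yang, C., Kuang, Y., and Li, S. (2026). From counts to preferences: Preference-driven models for spatio-temporal event data. *AISTATS*.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*.

## Appendix Overview

Section A proves four lemmas and then the results of Section 5. Section B states the limitations.

## A Proofs for Theoretical Results

### A.1 Preliminaries

Write $T=e^\Delta$.

**Lemma 1 (Sensitivity).** *Fix $\alpha\in[1,1+a]$. Move $(z,U)$ along a segment in unit time, with (iii) holding at both ends. Let $\zeta=\|\dot z\|_\infty$, $\zeta_2=\|\dot z\|_2$ and $\upsilon=\|\dot U\|_\infty$. Then $f$ is Lipschitz along the segment and, almost everywhere,*

$$
|\dot f_m|\le2\zeta T^af_m^{1-a}+(\chi+2\upsilon)f_m,\qquad \|\dot f\|_1\le2\chi+2\upsilon.
$$

*Here $\chi\le2\zeta(MT)^a$, and also $\chi\le2TM^{a-1/2}\zeta_2$ if $a\ge1/2$. At fixed $(z,U)$, changing $\alpha$ by at most $t$ within $[1,2]$ changes $f$ by at most $4MTt$ in $\ell_1$.*

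*Proof.* Put $b=\alpha-1$ and $A=\sum_jg_je^{U_j}$. The threshold $\tau$ is monotone in $z$ and commutes with adding a constant, so $|\dot\tau|\le\zeta$. Since $\exp_b$ is Lipschitz on $(-\infty,0]$, both $g$ and $f$ are Lipschitz along the segment. Almost everywhere, $\dot g_m=g_m^{1-b}(\dot z_m-\dot\tau)$ where $g_m>0$, and $\dot g_m=0$ elsewhere. The sums in the next two paragraphs run over the support of $g$.

Define $\chi=\sum_je^{U_j}|\dot g_j|/A$. Differentiation gives

$$
\dot f_m=\frac{e^{U_m}\dot g_m}A+f_m\dot U_m-f_m\sum_j\Big(\frac{e^{U_j}\dot g_j}A+f_j\dot U_j\Big).
$$

Because $f_m\le Tg_m$, the first term is at most $2\zeta f_mg_m^{-a}\le2\zeta T^af_m^{1-a}$ in absolute value. This proves both derivative bounds. The inequality $\sum_jf_j^{1-a}\le M^a$ gives the first bound on $\chi$.

Next, $\sum_j\dot g_j=0$ implies $|\dot\tau|\sum_jg_j^{1-b}\le\sum_jg_j^{1-b}|\dot z_j|$. For $a\ge1/2$, Cauchy–Schwarz yields

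$$
\chi\le T\|\dot g\|_1\le2T\sum_jg_j^{1-a}|\dot z_j|\le2TM^{a-1/2}\zeta_2.
$$

Finally, let $x\le0$ and $\exp_b(x)=e^{-y}>0$. Then

$$
|\partial_b\exp_b(x)|=e^{-y}\,\frac{e^{by}-1-by}{b^2}=e^{-y}\sum_{k\ge2}\frac{b^{k-2}y^k}{k!}\le1.
$$

By continuity, changing $b$ by $t$ at fixed $\tau$ moves $g$ by at most $Mt$ in $\ell_1$. Readjusting $\tau$ moves all coordinates in one direction, by a total of at most $Mt$. The claim follows from $\|f-f'\|_1\le2T\|g-g'\|_1$. □

**Lemma 2 (Parameter Cells).** *Fix at most $2N$ embedding matrices and $r,s,t>0$. The set $\Theta$ can be partitioned into at most $(1+1/t)\exp(C\Lambda(r^{-2}+s^{-2}))$ cells such that, within a cell and at each of these matrices,*

$$
|z_m-z_m'|\le rC_W\|x_m\|_2\sum_j\|x_j\|_2,\qquad \|U-U'\|_\infty\le sB,\qquad|\alpha-\alpha'|\le t.
$$

*Proof.* We use the mistake-counting argument of Zhang (2002). Let $w,v_1,\dots,v_n$ lie in a Euclidean unit ball. Start from $\hat w=0$. While some $|\langle w-\hat w,v_j\rangle|$ exceeds $r/2$, add $\pm(r/2)v_j$ to $\hat w$, with the sign of that inner product.

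Each step reduces $\|w-\hat w\|_2^2$ by at least $r^2/4$. Hence there are at most $(2n+1)^{4/r^2}$ outputs, and vectors with the same output agree within $r$ on every $v_j$. Apply this to $W/C_W$ and the normalized nonzero matrices $x_mx_j^\top$. Apply it at accuracy $s$ to $\beta/C_U$ and the vectors $C_Ux_m/B$. Split the range of $\alpha$ into intervals of length $t$. □

The next lemma passes from classes to mixtures. All inequalities between functions are pointwise.

**Lemma 3 (Mixing).** *Let $F_\theta$ and $w_\theta\ge0$ be functions on a set of $n$ points, with $|F_\theta|\le\sqrt{w_\theta}$. Suppose that for each $\epsilon\in(0,1]$, a set of at most $e^{D/\epsilon^2}$ functions approximates every $F_\theta$ within $\epsilon\sqrt{w_\theta}$.*

*For a finitely supported probability measure $\mu$, write $F_\mu=\int F_\theta\,d\mu$ and $w_\mu=\int w_\theta\,d\mu$. Then, for each $\epsilon\in(0,1]$, a set of log-cardinality at most*

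$$
CD\epsilon^{-2}\log^2(4/\epsilon)\log(2n)
$$

*approximates every $F_\mu$ within $\epsilon\sqrt{w_\mu}$.*

*Proof.* Let $J=\lceil\log_2(2/\epsilon)\rceil$. Let $q_{\theta,k}$ approximate $F_\theta$ at accuracy $2^{-k}$, with $q_{\theta,0}=0$. The increments $u_{\theta,k}=q_{\theta,k}-q_{\theta,k-1}$ range over at most $e^{2D4^k}$ functions and satisfy $|u_{\theta,k}|\le3\cdot2^{-k}\sqrt{w_\theta}$.

Put $m_k=\lceil288J4^{-k}/\epsilon^2\rceil$, draw independent $\theta_{kl}\sim\mu$, and set

$$
\hat F=\sum_{k=1}^J\frac1{m_k}\sum_{l=1}^{m_k}u_{\theta_{kl},k}.
$$

At each point, the bias is at most $2^{-J}\int\sqrt{w_\theta}\,d\mu\le\epsilon\sqrt{w_\mu}/2$. The variance is at most $\sum_k9\cdot4^{-k}w_\mu/m_k\le\epsilon^2w_\mu/32$. By Chebyshev's inequality, $|\hat F-F_\mu|>\epsilon\sqrt{w_\mu}$ has probability at most $1/8$.

Take the pointwise median of $R$ independent copies, where $R$ is the least odd integer above $2\log_2n$. It fails at a given point with probability at most $2^R8^{-R/2}<1/n$. Some realization therefore succeeds everywhere.

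All such medians lie in a set independent of $\mu$, of log-cardinality at most $2RD\sum_km_k4^k$. Since $2^{-J}>\epsilon/4$, we have $m_k\le576J4^{-k}/\epsilon^2$, which gives the stated size. □

**Lemma 4 (Smoothing and Chaining).** *Let $\gamma\in[1/N,1/2]$. For $P\in\mathcal P_H$, put $p(X,m)=MP(m\mid X)+\gamma/2$. Suppose that on any $2N$ events, and for each $\epsilon\in[1/(200N),1]$, at most $e^{D/\epsilon^2}$ functions approximate every $p$ within $\epsilon(p+\sqrt p)$. Then, with probability at least $1-\eta$,*

$$
\sup_P\big[\mathcal L(P^\gamma)-\hat{\mathcal L}(P)\big]\le3\gamma+\frac{C\Lambda^3\,(D+\log(1/\eta))}{\gamma N}.
$$

*Proof.* Put $\lambda=\gamma/2$, $\ell=-\log p$ and $o=1+1/p$. We have $MP=p-\lambda$ and $MP^\gamma\ge(1-\gamma)(p+\lambda)$. Since $\lambda/p\le1$,

$$
-\log(MP)\ge\ell+\tfrac\gamma4(o-1),\qquad-\log(MP^\gamma)\le\ell+2\gamma-\tfrac\gamma4(o-1).
$$

The gap is therefore at most $3\gamma+\Phi/N$, where

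$$
\Phi=\sup_P\Big\{N\,\mathbb E\big[\ell-\tfrac\gamma4o\big]-\sum_i\big(\ell+\tfrac\gamma4o\big)(Z_i)\Big\}.
$$

Introduce an independent sample $Z_i'$ and uniform signs $\xi_i$. Write $\nabla_iu=u(Z_i')-u(Z_i)$ and $O_i=o(Z_i')+o(Z_i)$. Jensen's inequality and exchangeability give $\mathbb Ee^{t\Phi}\le\mathbb Ee^{t\Psi}$ for $t>0$, where

$$
\Psi=\sup_P\sum_i\big(\xi_i\nabla_i\ell-\tfrac\gamma4O_i\big).
$$

Condition on both samples. For $\epsilon\le1/4$, group the functions $p$ by their approximant, and let $\bar p$ be the pointwise supremum of a group. Then $0\le\bar p-p\le2\epsilon(\bar p+\sqrt{\bar p})$. Dividing by $\sqrt{\bar p}$ and rearranging gives $\sqrt{\bar p}-\sqrt p\le4\epsilon(\sqrt p+1)$. Hence

$$
0\le\log\bar p-\log p\le8\epsilon(1+p^{-1/2})\le12\epsilon\sqrt o.
$$

Let $J=\lceil\log_2(8/\gamma)\rceil$. Taking $\epsilon=2^{-k}/12$ for $0\le k\le J$ gives approximations $\ell_k$ with $|\ell-\ell_k|\le2^{-k}\sqrt o$. In particular, $|\ell-\ell_J|\le\gamma o/8$.

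Set $u_0=\ell_0$ and $u_k=\ell_k-\ell_{k-1}$. There are at most $n_k=e^{288D4^k}$ possible $u_k$. Since $p\le2M$, they satisfy $|u_k|\le s_k\sqrt o$, with $s_0=3+\log(2M)$ and $s_k=3\cdot2^{-k}$ for $k\ge1$.

Choose $t_k=\gamma/(8(J+1)s_k^2)$. Then $t_k(\nabla_iu_k)^2/2\le\gamma O_i/(8(J+1))$. Half the offset absorbs $\ell-\ell_J$, and the other half is shared among the levels. Thus

$$
\Psi\le\sum_{k=0}^J\Psi_k,\qquad \Psi_k=\max_{u_k}\sum_i\Big(\xi_i\nabla_iu_k-\frac{t_k}2(\nabla_iu_k)^2\Big).
$$

The inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb E_\xi e^{t_k\Psi_k}\le n_k$. Define the deterministic number $t$ by $1/t=\sum_k1/t_k\le C\Lambda^3/\gamma$. Hölder's inequality yields

$$
\frac1t\log\mathbb Ee^{t\Phi}\le\sum_k\frac{\log n_k}{t_k}\le\frac{C\Lambda^3D}\gamma.
$$

Markov's inequality completes the proof. □

### A.2 Proof of Theorem 1 (Generalization Bound)

**Setup.** If $\gamma=1/2$, the gap is at most $\log(2M)$. Otherwise $\gamma$ equals $\rho$ or $\rho_F$, so $\gamma\ge N^{-1/2}$. We verify the hypothesis of Lemma 4 on $2N$ fixed events.

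Put $\lambda=\gamma/2$. For one class, write $u=Mf_m$ and split

$$
p_\theta=u+\lambda=p_\theta^{\rm lo}+p_\theta^{\rm hi},\qquad p_\theta^{\rm lo}=\min\{u,1\}+\lambda,\qquad p_\theta^{\rm hi}=(u-1)_+.
$$

To compare two classes in a cell of Lemma 2, first move $(z,U)$ along a segment and then change $\alpha$. By Lemma 1, the first move satisfies

$$
|\dot u|\le2r\Gamma u^{1-a}+(2r\Gamma+2sB)u, \tag{3}
$$

and the second changes $u$ by at most $4M^2Tt$.

**Step 1: Small probabilities.** For $0<u\le1$, we have $u\le u^{1-a}$ and $u^{1-a}/\sqrt{u+\lambda}\le\lambda^{-(a-1/2)_+}$. By (3), $\sqrt{p_\theta^{\rm lo}}$ varies within a cell by at most

$$
2r\Gamma\lambda^{-(a-1/2)_+}+sB+\sqrt{4M^2Tt}.
$$

Choose $r,s,t$ so that each term equals $\epsilon/12$. Since $\Delta\le2B$, the logarithm of the number of cells is at most $D_{\rm lo}/\epsilon^2$, where

$$
D_{\rm lo}=C\Lambda\big(\Gamma^2\gamma^{-(2a-1)_+}+B^2+1\big).
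$$

We round each cell representative down, using the implication

$$
|\sqrt F-\sqrt{F'}|\le\epsilon/4\quad\Longrightarrow\quad0\le F-(\sqrt{F'}-\epsilon/4)_+^2\le\epsilon\sqrt F. \tag{4}
$$

Lemma 3 now applies with $F_\theta=w_\theta=p_\theta^{\rm lo}/2\le1$. For $\epsilon\ge c/N$, it approximates every mixture $p_\mu^{\rm lo}$ within $\epsilon\sqrt{p_\mu}$, with log-cardinality $C\Lambda^3D_{\rm lo}/\epsilon^2$. This cost does not involve $H$.

**Step 2: Large probabilities.** By (3), $\log\max\{u,1\}$ varies within a cell by at most $4r\Gamma+2sB+4M^2Tt$. We can make this at most $\epsilon/2$ with log-cardinality $D_{\rm hi}/\epsilon^2$, where $D_{\rm hi}=C\Lambda(\Gamma+B+1)^2$.

For a cell representative $u'$, set $q=(e^{-\epsilon/2}\max\{u',1\}-1)_+$. If $u\le1$, then $q=p_\theta^{\rm hi}=0$. Otherwise $0\le p_\theta^{\rm hi}-q\le\epsilon u$. In both cases $|p_\theta^{\rm hi}-q|\le\epsilon p_\theta$.

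If $H\le M$, approximate each class in this way and round its weight to a multiple of $\epsilon\lambda/(HM)$. The total error is at most $2\epsilon p_\mu$, and the log-cardinality is at most $CHD_{\rm hi}/\epsilon^2$.

If $H>M$, apply Lemma 3 with $F_\theta=p_\theta^{\rm hi}/\sqrt{2M}$ and $w_\theta=p_\theta$, at accuracy $\epsilon/\sqrt{2M}$. Its hypotheses hold because $p_\theta\le2M$. For $\epsilon\ge c/N$, this approximates $p_\mu^{\rm hi}$ within $\epsilon\sqrt{p_\mu}$, with log-cardinality $C\Lambda^3MD_{\rm hi}/\epsilon^2$.

**Step 3: Combining the covers.** After rescaling $\epsilon$ by a constant, Lemma 4 applies with

$$
D=C\Lambda^4\big[\Gamma^2\gamma^{-(2a-1)_+}+K(\Gamma+B+1)^2\big].
$$

For $\gamma=\rho$, we have $\Gamma^2/N\le\gamma^{1+2a}$ and $K(\Gamma+B+1)^2/N\le\gamma^2$. Hence $D/(\gamma N)\le C\Lambda^4\gamma$. Together with $\gamma N\ge\sqrt N$, this proves the uniform bound.

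**Step 4: The Frobenius case.** Lemma 2 now gives $\zeta\le\zeta_2\le r\sqrt M\,C_WC_X^2$. Apply Lemma 1 with $a_*$ in place of $a$, using its second bound on $\chi$. Along the segment, the derivative of $\sqrt{p_\theta}$ is at most

$$
\zeta(MT)^{a_*}\lambda^{1/2-a_*}+(\chi/2+\upsilon)\sqrt M\le\sqrt M\big(2r\Gamma_F\lambda^{1/2-a_*}+sB\big)
$$

in absolute value. Choose cells as in Step 1 and use (4) with $F_\theta=w_\theta=p_\theta/(2M)$. Lemma 3 at accuracy $\epsilon/\sqrt{2M}$ then approximates $p_\mu$ within $\epsilon\sqrt{p_\mu}$. Thus Lemma 4 applies with

$$
D=C\Lambda^4M\big[\Gamma_F^2\gamma^{1-2a_*}+(B+1)^2\big].
$$

For $\gamma=\rho_F$, we again have $D/(\gamma N)\le C\Lambda^4\gamma$.

**Step 5: Excess loss.** Integrating the tail shows that the expected uniform gap is at most $C\Lambda^7\gamma$. For each fixed $P\in\mathcal P_H$, we also have $\mathbb E\hat{\mathcal L}(\hat P)\le\mathcal L(P)+1/N$. Adding these bounds proves the second claim. □

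### A.3 Proof of Theorem 2 (Rademacher Complexity)

By linearity, it suffices to consider single classes. Let $\Gamma_*$ be $\Gamma$, or $\Gamma_F$ in the Frobenius case. Lemmas 1 and 2 give

$$
\max_i\|f(X_i)-f'(X_i)\|_1\le4r\Gamma_*+2sB+4MTt
$$

within a cell. This metric therefore has $\epsilon$-nets of log-cardinality $D/\epsilon^2$, where $D=C\Lambda(\Gamma_*+B+1)^2$.

Chain from zero through the scales $2^{-k}$, for $0\le k\le\lceil\log_2N\rceil$. At level $k$ there are at most $e^{2D4^k}$ increments, each of Euclidean norm at most $3\cdot2^{-k}\sqrt N$ in $\mathbb R^{NM}$. The sub-Gaussian maximal inequality bounds the contribution of each level by $C\sqrt{D/N}$. The remainder contributes at most $1/N$. Summing over the levels proves the claim. □

### A.4 Proof of Theorem 3 (Lower Bound)

**Setup.** We use Assouad's method. Write $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This divergence is jointly convex, is subadditive over products, and satisfies $\mathrm{TV}^2\le\mathrm{Hel}^2\le\min\{\mathrm{KL},2\mathrm{TV}\}$ (see Tsybakov, 2009, Chapter 2).

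Take $k=\lfloor M/4\rfloor$ for the first claim and $k=1$ for the Frobenius claim. Set

$$
\Gamma_k=L(kT)^a,\quad K_0=\min\{H,\lfloor M/4\rfloor\},\quad\nu=\frac1{4T},\quad S=\log(8MT).
$$

Since $\lfloor M/4\rfloor\ge M/7$, it suffices to prove the bound with $\Gamma_k,K_0$ in place of $\Gamma,K$.

**Step 1: Three families of mixtures.** Split the options into an anchor, two groups $G_+,G_-$ of size $k$, and a remaining set $I$. Since $|I|\ge K_0$, each class $h\in[K_0]$ can have its own option in $I$, also called $h$.

There will be $n$ equally likely embedding matrices $X^{(1)},\dots,X^{(n)}$. At $X^{(i)}$, class $h$ carries a sign $v=v_{ih}$ and has the following gates and utilities. The parameters $y\in(0,1]$ and $s,s'\in[0,1]$ are set below.

| Options | Gate of each option | Utility |
|---|---|---|
| $h$ | $\nu$ | $0$ |
| $I\setminus\{h\}$ | $\nu/(2M)$ | $0$ |
| $G_+$ | $\nu y(1+sv)/k$ | $-s'(1-v)/2$ |
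| $G_-$ | $\nu y(1-sv)/k$ | $-\Delta$ |
| anchor | remaining mass | $-\Delta$ |

The anchor's gate exceeds $1/2$ and does not depend on $v$ or $h$. The normalizer $A_v=\sum_mg_me^{U_m}$ depends only on $v$ and lies in $[3\nu,8\nu]$. We mix the classes equally.

For a small universal constant $c_1\le1/100$, use these three families.

- **Gate family.** Set $y=1$, $s=\epsilon$, $s'=0$, with $\epsilon^2=c_1\min\{1,\Gamma_k\sqrt{K_0/N}\}$ and $n=\lfloor(\Gamma_k/(40\epsilon))^2\rfloor$.
- **Utility family.** Set $y=1$, $s=0$, $s'=\epsilon$, with $\epsilon^2=c_1\min\{1,B\sqrt{K_0/N}\}$ and $n=\lfloor(B/(40\epsilon))^2\rfloor$.
- **Boundary family**, used only when $a>1/2$. Take one class and $s=1$, $s'=0$, with $y=c_1\min\{1,(\Gamma_k^2/N)^{1/(1+2a)}\}$ and $n=\lfloor(\Gamma_k/(40y^a))^2\rfloor$.

Since $\Gamma_k\ge40$ and $B\ge4$, each $n$ is at least one. Taking the floor therefore loses at most a factor of two.

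**Step 2: Realization within the model.** Let $\ln_ag=(g^a-1)/a$, with $\ln_0=\log$. The scores $z_m=S+\ln_ag_m$ produce the required gates, with $\tau=S$.

These scores lie in $[0,S]$. In the first two families, this follows from $\ln_ag\ge\log g$ and $g_m\ge1/(8MT)$. In the third, it follows from $\ln_ag\ge-2$. We can thus write

$$
z_m=b_m+b_m'\mathbf 1\{m=h\}+r_mv_{ih},\qquad U_m=\bar u_m+r_m'v_{ih}.
$$

Here $b_m,b_m'\in[0,S]$ and $|\bar u_m|\le\Delta$. The coefficient $r_m$ vanishes outside $G_+\cup G_-$, $r_m'$ vanishes outside $G_+$, and $\bar u_m$ vanishes on $I$.

In the gate family, $\ln_a'(g)=g^{a-1}$ gives $|r_m|\le2\epsilon(kT)^{-a}$. In the boundary family, $|r_m|\le y^a(kT)^{-a}$. In the utility family, $|r_m'|\le\epsilon/2$. All other sign coefficients are zero. In every family, therefore,

$$
|r_m|\sqrt n\le L/20,\qquad|r_m'|\sqrt n\le B/40.
$$

Using standard basis vectors $\mathbf e_j$, define vectors in $\mathbb R^{1+M+n}$ by

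$$
w_h=\tfrac1{\sqrt3}\big(1,\mathbf e_h,v_{\cdot h}/\sqrt n\big),\quad
\phi_{im}=\sqrt3\big(b_m,b_m'\mathbf e_m,r_m\sqrt n\,\mathbf e_i\big),\quad
\psi_{im}=\sqrt3\big(\bar u_m,0,r_m'\sqrt n\,\mathbf e_i\big).
$$

Then $\|w_h\|_2=1$, $z_m=\langle\phi_{im},w_h\rangle$ and $U_m=\langle\psi_{im},w_h\rangle$. For $\kappa>0$, set

$$
x_m^{(i)}=\Big(\frac{\phi_{im}}{M\kappa C_W},\ \kappa,\ \frac{\psi_{im}}{C_U}\Big),\quad W_h=C_W(w_h,0,0)(0,1,0)^\top,\quad\beta_h=C_U(0,0,w_h).
$$

The embeddings do not depend on the signs. Each interaction $x_m^\top W_hx_j$ equals $z_m/M\ge0$, so the ReLU scores and the utilities are as prescribed.

For the first claim, take $\kappa=1/2$, $C_W=L/M$ and $C_U=B$. We have $\|\phi_{im}\|_2\le3L/20$ and $\|\psi_{im}\|_2^2\le B^2/5$. Hence $\|x_m^{(i)}\|_2\le1$, and (i)–(iv) hold.

For the Frobenius claim, take $\kappa=C_X/(2\sqrt M)$. Now $k=1$ and $\sqrt M\,S\le L/20$, so

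$$
\sum_m\|\phi_{im}\|_2^2\le0.03L^2,\qquad\sum_m\|\psi_{im}\|_2^2\le3(3\Delta^2+B^2/1600)\le0.57B^2.
$$

Thus $\|X^{(i)}\|_F^2\le(0.12+0.25+0.57)C_X^2\le C_X^2$.

**Step 3: Individual signs are hard to recover.** In the gate and utility families, flipping $v_{ih}$ changes each weight $g_me^{U_m}$ of class $h$ by a factor in $[e^{-3\epsilon},e^{3\epsilon}]$. The distribution of that class changes by at most $C\epsilon^2$ in $\mathrm{Hel}^2$. The class has weight $1/K_0$, and $X^{(i)}$ has probability $1/n$. The two laws of the full sample therefore satisfy

$$
\mathrm{Hel}^2\le\frac{CN\epsilon^2}{nK_0}\le Cc_1^2.
$$

In the boundary family, a flip changes the weights by at most $4\nu y$ in $\ell_1$, and the probabilities by at most $3y$. The sample laws then satisfy $\mathrm{Hel}^2\le3Ny/n\le Cc_1$.

Choose $c_1$ so that both bounds are at most $1/4$. Neighboring sample laws are then within $1/2$ in total variation. Under independent uniform signs, any guess of a given sign is wrong with probability at least $1/4$.

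**Step 4: Wrong signs are costly.** In the gate and utility families,

$$
P(h\mid X^{(i)})=\frac\nu{K_0}\Big(\frac1{A_{v_{ih}}}+\frac1{2M}\sum_{h'\ne h}\frac1{A_{v_{ih'}}}\Big)\le\frac1{K_0}.
$$

We have $A_+-A_-\ge\nu\epsilon/2$, so $\omega=1/A_--1/A_+\ge c\epsilon/\nu$. The sign $v_{ih}$ changes the bracket by $\omega$, while all other signs together change it by at most $\omega/8$. The possible values of $\sqrt{P(h\mid X^{(i)})}$ for the two values of $v_{ih}$ are therefore separated by a gap of length $c\epsilon/\sqrt{K_0}$.

Guess $v_{ih}$ by comparing $\sqrt{\hat Q(h\mid X^{(i)})}$ with the midpoint of this gap. Each wrong guess contributes at least $c\epsilon^2/K_0$ to $\mathrm{Hel}^2$ at $X^{(i)}$, and different classes use different coordinates. The excess log-loss is the average conditional KL divergence. By Step 3, its expectation over the sample and the signs is at least $c\epsilon^2$.

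In the boundary family, $P(G_+\mid X^{(i)})$ is zero for one sign and at least $y/4$ for the other. Since $\mathrm{Hel}^2(P,Q)\ge(\sqrt{P(G_+)}-\sqrt{Q(G_+)})^2$, the same argument gives excess loss at least $cy$.

**Conclusion.** Choose the family with the largest lower bound. For $a>1/2$, the three families account for all terms of (2), truncated at one, since $B\ge1$. For $a\le1/2$, the gate family also accounts for the first term, because

$$
\min\{1,(\Gamma_k^2/N)^{1/(1+2a)}\}\le\min\{1,\Gamma_k/\sqrt N\}.
$$

This proves both claims. □

**Proof of the Corollary.** For the upper bound, apply Theorem 1 with $W=0$, $a=0$ and $L=1$. For the lower bound, use the construction above with $k=\lfloor M/4\rfloor$, $a=0$, $\Delta=1$ and $L=B$. Each class is then a logit model with coefficient $Bw_h$ and features $(\phi_{im}+\psi_{im})/B$. These features have norm at most $3/20+1/\sqrt5<1$. □

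## B Limitations

The logarithmic factors are not optimized, and we do not address the computation of a global likelihood maximizer. The analysis treats embeddings as inputs, so it does not cover learning them from the same sample. The lower bound lets $d$ grow with $N$, and faster rates may hold in fixed dimension.

Joint optimality in all parameters refers to assumptions (i)–(iv) and the thresholds of Theorem 3. In the narrower Frobenius case, we determine the exponent of $N$ for every $a$, and the dependence on $M$ when $a\le1/2$ and $H\ge M$. We do not determine its sharp dependence on $\Delta$, or on $M$ in the remaining regimes.
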